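# An Approximation Dichotomy for Hashing With $t$-Wise Independent Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning to hash assigns $c$-bit codes to $n$ samples, usually under the requirement that the bits be balanced and uncorrelated. Under these constraints, the standard supervised and graph models maximize a positive semidefinite quadratic similarity. The problem has equivalent continuous formulations, but these carry no guarantee for the codes computed in polynomial time. We determine for which fixed $t\ge2$ the maximum similarity can be approximated within a constant factor when every $t$ bits must be exactly independent. The usual constraints are the case $t=2$. For $t=2,3$, a semidefinite program is accurate within an absolute constant factor, provided that $2^t$ divides $n$ and $n\ge Cc\log^2(2c)$. A randomized polynomial-time algorithm rounds its solution to an exactly feasible code with the same guarantee. For every fixed $t\ge4$, no polynomial-time algorithm achieves any constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when $c$ is at most an arbitrarily small fixed power of $n$.**

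***Index Terms*—Approximation algorithms, hardness of approximation, learning to hash, orthogonal arrays, semidefinite programming.**

## I. Introduction

Hashing represents data by short binary codes, so that similar samples can be found by comparing bits. A useful code should preserve similarity, and its bits should not repeat one another. Weiss *et al.* [1] expressed the second requirement by asking for balanced and independent bits. They weakened independence to uncorrelation and observed that the resulting problem is NP-hard already for one bit.

Many methods have since been designed for discrete hashing, including discrete graph hashing [2], supervised discrete hashing [3], and proximal iterations [4]. Wang, Li, and Shen [5] showed that the binary, balance, and uncorrelation constraints can all be replaced by exact penalties. Their motivation was that relaxation causes quantization error, especially for long codes, while discrete iterations reach critical points of unknown quality. Their formulation has the same global optima as the discrete problem, but it is nonconvex and remains NP-hard. This leaves open how good a feasible code can be found in polynomial time, and whether the answer must deteriorate with the code length.

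Without balance and uncorrelation, the bits decouple. For a positive semidefinite objective, hyperplane rounding [6] then achieves the ratio $2/\pi$ [7], [8], which is optimal unless $\mathrm P=\mathrm{NP}$ [9]. Semidefinite programs have been used in hashing to infer one bit at a time [10] and to study unconstrained Hamming embeddings [11]. There are also rounding methods for cardinality constraints over a fixed alphabet [12] and for real orthogonal matrices [13]. To our knowledge, no ratio independent of $c$ and $n$ was known for codes that are binary, balanced, and uncorrelated at the same time.

We study this question for every fixed order $t\ge2$ of independence. All ratios refer to the positive semidefinite similarity term of the objective, as explained in Section II-A. We prove the following.

1) For $t=2,3$, a convex program approximates the optimum within an absolute constant, and it can be rounded to an exactly feasible code. This holds when $2^t\mid n$ and $n\ge Cc\log^2(2c)$. For $t=2$, the similarity per bit is also at least $2/\pi-\varepsilon$ times that of every feasible code that is longer by a constant factor. Here that factor and $C$ depend on $\varepsilon$.
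2) For each fixed $t\ge4$, no constant ratio is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under a quasi-polynomial version of this assumption, even the ratio $2^{-\log^{1-\varepsilon}n}$ is impossible.
3) As a tool, we show that a sign matrix whose rows are nearly orthogonal in spectral norm can be made exactly orthogonal by appending few columns. Recent work counts [14] or constructs [15] sign matrices with orthogonal rows. Rounding also requires us to retain prescribed columns.

Section II formulates the problem and states the two main theorems. Section III gives the algorithm, Section IV proves hardness, and Section V concludes.

Notation: We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The all-ones vector is $\mathbf 1$, and $P=I-\mathbf 1\mathbf 1^{\mathrm T}/n$. A *hollow* matrix is symmetric with zero diagonal, and $\operatorname{off}(G)$ is $G$ with its diagonal set to zero. Note that $\|\operatorname{off}(G)\|\le\|G\|$ for $G\succeq0$. Square brackets, as in $\sin[F]$, denote entrywise application. Logarithms have base two. The letters $C$ and $C_t$ denote constants that are absolute or depend only on $t$, and they may change between occurrences. Real arithmetic and Gaussian sampling have unit cost.

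## II. Convex Formulation of Hashing Problem

### A. Hashing With Independence Constraints

Let $\mathcal W_t(c,n)$ consist of the matrices $B\in\{-1,1\}^{c\times n}$ in which the entrywise product of any $j$ distinct rows, $1\le j\le t$, sums to zero. Equivalently, every polynomial of degree at most $t$ has the same average over the columns of $B$ as over $\{-1,1\}^c$. We say that such a code has *strength* $t$. In particular,

$$\mathcal W_2(c,n)=\{B\in\{-1,1\}^{c\times n}:B\mathbf 1=0,\ BB^{\mathrm T}=nI\}$$

is the feasible set of [5]. If $c\ge t$, feasibility requires $2^t\mid n$.

Given an $n\times n$ matrix $A\succeq0$, we consider

$$\mathrm{OPT}_t(A,c)=\max\{\operatorname{tr}(BAB^{\mathrm T}):B\in\mathcal W_t(c,n)\}.\tag{1}$$

Both constrained models of [5] have this form. The graph loss, with degree matrix $D$, is

$$\operatorname{tr}(B(D-M)B^{\mathrm T})=c\operatorname{tr}D-\operatorname{tr}(BMB^{\mathrm T}),$$

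where the Gaussian or anchor affinity $M$ is positive semidefinite. With label matrix $Y$, the supervised loss on $\mathcal W_2(c,n)$ is

$$\min_W\big\{\|Y-W^{\mathrm T}B\|_F^2+\nu\|W\|_F^2\big\}=\|Y\|_F^2-\frac{\operatorname{tr}(BY^{\mathrm T}YB^{\mathrm T})}{n+\nu}.$$

Each loss is therefore a constant minus a similarity. We approximate the similarity, and we claim no multiplicative bound on the loss itself.

### B. Convex Formulation for Strengths Two and Three

Put $\bar A=PAP$. For $k\ge1$, define

$$\mathrm{SDP}(A,k)=\max\Big\{\operatorname{tr}(\bar AX):X_{ii}\le1\text{ for all }i,\ \ 0\preceq X\preceq\frac nkI\Big\}.\tag{2}$$

If $B\in\mathcal W_2(c,n)$, then $BP=B$, and $B^{\mathrm T}B/c$ is feasible for $k=c$. Also, dividing a feasible matrix for $k=c$ by $K\ge1$ gives one for $k=Kc$. Hence, for $t\ge2$,

$$\mathrm{OPT}_t(A,c)\le c\,\mathrm{SDP}(A,c)\le Kc\,\mathrm{SDP}(A,Kc).\tag{3}$$

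**Theorem 1:** For each $\varepsilon\in(0,1/2)$ there is an integer $K$ with the following property. Let $t\in\{2,3\}$, $2^t\mid n$, $n\ge Kc\log^2(2c)$, and $A\succeq0$. A randomized algorithm with polynomial expected running time always returns a code $B\in\mathcal W_t(c,n)$, and

$$\mathbb E\operatorname{tr}(BAB^{\mathrm T})\ge4^{2-t}\Big(\frac2\pi-\varepsilon\Big)c\,\mathrm{SDP}(A,Kc).\tag{4}$$

In particular, fixing $\varepsilon=1/4$ and using (3) gives an absolute constant $\alpha>0$ such that

$$\alpha c\,\mathrm{SDP}(A,c)\le\mathbb E\operatorname{tr}(BAB^{\mathrm T})\le\mathrm{OPT}_t(A,c)\le c\,\mathrm{SDP}(A,c).$$

*Remark 1:* Our constant $\alpha$ is small and has not been optimized. However, for $t=2$, the constant $2/\pi$ in (4) cannot be increased for any $K$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Indeed, for $A_0\succeq0$ it is NP-hard to approximate $\max_{y\in\{-1,1\}^m}y^{\mathrm T}A_0y$ within any constant above $2/\pi$ [9, Th. 1.3, squared]. Let $H$ be a Sylvester Hadamard matrix of order at least $Kc$. Any set of rows of $[H,-H]$ has strength three and contains the columns $\mathbf 1$ and $-\mathbf 1$. Repeat these columns at least $m$ times, and let $A=A_0\oplus0$. Any $y$ can then occupy the first $m$ positions of every row. Thus, the optimum per bit equals $\max_y y^{\mathrm T}A_0y$ at both lengths $c$ and $Kc$, and the claim follows from (3).

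### C. Strength Four and Above

**Theorem 2:** Fix $t\ge4$ and $\beta>0$. Consider (1) on instances with $A\succeq0$, $c\le n^\beta$, and a nonempty feasible set.

1) No randomized polynomial-time algorithm achieves a positive constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
2) For any fixed $\varepsilon\in(0,1)$, none achieves the ratio $2^{-\log^{1-\varepsilon}n}$ unless NP has randomized quasi-polynomial-time algorithms.

*Remark 2:* Adding a multiple of $\mathbf 1\mathbf 1^{\mathrm T}$ to $A$ does not change (1). Theorem 2 therefore also holds for entrywise nonnegative affinities.

## III. Algorithm for Strengths Two and Three

The algorithm rounds (2) with random hyperplanes, discards a random set of columns, and replaces them so that all constraints hold exactly. We develop the replacement step first.

### A. Preliminaries

We use Hoeffding's inequality, Gaussian concentration, and three further standard facts [16].

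- **(F1)** A $p\times q$ matrix with independent centered entries bounded by $2$ has expected norm at most $C(\sqrt p+\sqrt q)$.
- **(F2)** Suppose that $s\in\mathbb R^p$ satisfies $\mathbb Ee^{\langle a,s\rangle}\le e^{3\|a\|^2/2}$ for all $a$. If the columns of $T$ are $q\ge p$ independent copies of $s$, then $\mathbb E\|TT^{\mathrm T}-q\,\mathbb Ess^{\mathrm T}\|\le C\sqrt{pq}$.
- **(F3)** The unit sphere in $\mathbb R^p$ has an $\eta$-net with at most $(1+2/\eta)^p$ points. For $\eta=1/4$ and symmetric $F$, the norm $\|F\|$ is at most twice the maximum of $|a^{\mathrm T}Fa|$ on the net.

Below, "find" means in polynomial expected time. Every random choice in Lemmas 2–5 meets its stated bounds with constant probability, and we repeat it until it does.

The first assertion of the next lemma is classical [6]–[8]. A bound of the second kind appears in Barber and Kolar [17].

**Lemma 1:** Let $\Gamma$ have unit diagonal and satisfy $\delta I\preceq\Gamma\preceq\lambda I$, where $\delta>0$. Let $s=\operatorname{sign}(g)$ with $g\sim N(0,\Gamma)$. Then

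$$\mathbb Ess^{\mathrm T}=\frac2\pi\arcsin[\Gamma]\succeq\frac2\pi\Gamma,\qquad\mathbb Ee^{\langle a,s\rangle}\le e^{\lambda\|a\|^2/(2\delta)}\quad\text{for all }a.$$

*Proof:* The identity is Sheppard's formula. The matrix inequality holds because $\arcsin$ has nonnegative Taylor coefficients and entrywise powers of $\Gamma$ are positive semidefinite.

Write $g=g'+\sqrt\delta\,\xi$ with independent $g'\sim N(0,\Gamma-\delta I)$ and $\xi\sim N(0,I)$. Given $g'$, the signs are independent with means $\mu(g_i')$, where $\mu$ is odd and $\delta^{-1/2}$-Lipschitz. Hoeffding's lemma and Gaussian concentration give

$$\mathbb Ee^{\langle a,s\rangle}\le e^{\|a\|^2/2}\,\mathbb Ee^{\sum_ia_i\mu(g_i')}\le e^{\|a\|^2/2}\,e^{(\lambda-\delta)\|a\|^2/(2\delta)}.\qquad\blacksquare$$

Krivine's device [18] of inverting the arcsine now produces columns with approximately prescribed correlations.

**Lemma 2:** Let $F$ be a hollow $p\times p$ matrix, $q\ge p$, and $\|F\|\le q/4$. We can find $T\in\{-1,1\}^{p\times q}$ with

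$$\|F-\operatorname{off}(TT^{\mathrm T})\|\le C_1\sqrt{pq},$$

where $C_1$ is absolute.

*Proof:* Put $\Gamma=I+\sin[\pi F/(2q)]$. The spectral norm is submultiplicative under entrywise products, so $\|\Gamma-I\|\le\sinh(\pi/8)<1/2$. By Lemma 1, the corresponding sign vector has second moment $I+F/q$ and satisfies the hypothesis of (F2). Take $q$ independent copies. ■

### B. Exact Completion of a Sign Matrix

We temporarily allow zero entries. A *pattern* is a $0/1$ matrix in which each distinct column occurs an even number of times. A *signing* of a $0/1$ matrix replaces its ones by signs. If $T$ is a signing of a pattern, all entries of $TT^{\mathrm T}$ are even.

We will construct one pattern whose signings realize every small even hollow matrix. Confining the error to ever smaller blocks follows the idea of iterative absorption in design theory [19]. The first step realizes the block between two groups of rows.

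**Lemma 3:** Let $p=2^j$, and let $r\ge L\ge j+2$ be integers. There is an explicit pattern with $2p$ rows and at most $8rp$ columns with the following property. For every $F\in(2\mathbb Z)^{p\times p}$ with $\|F\|\le rp/\sqrt L$, we can find a signing $T$ such that

$$\operatorname{off}(TT^{\mathrm T})=\begin{pmatrix}0&F\\F^{\mathrm T}&G\end{pmatrix},\qquad\|G\|\le C_2rp,$$

where $C_2$ is absolute.

*Proof:* Any $Z\in[-2,2]^{p\times p}$ can be split as

$$Z=\tfrac12(V_1+V_2+V_3+V_4)+E,\tag{5}$$

where the $V_i$ are sign matrices, the entries of $E$ lie in $(-1,1)$, and

$$\|E\|\le C\sqrt p,\qquad\|V_i\|\le\|Z\|+C\sqrt p.$$

To see this, round each entry independently and without bias to its floor or ceiling. Write the result as half a sum of four signs, in random order. Then apply (F1) to $E$ and to $V_i-Z/2$.

Let $H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and $H_s=I_{p/2^s}\otimes H^{\otimes s}$ for $0\le s\le j$. Then $H_s$ is symmetric and $H_s^2=2^sI$. Moreover,

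$$H_s=H_{s-1}R_s,\qquad R_s=I_{p/2^s}\otimes H\otimes I_{2^{s-1}}.$$

Each row of $R_s$ has two nonzero entries, and $\|R_s\|=\sqrt2$.

Choose a random diagonal sign matrix $\Delta$, and put $Y=H_j\Delta F/(2p)$. Then $F=2\Delta H_jY$ and $\|Y\|\le r\sqrt p$. By Hoeffding's inequality, all entries of $Y$ have magnitude at most $\sqrt L\|F\|/p\le r$, except with probability $2p^2e^{-2L}\le1/8$.

Start with $E=0$ and perform the following steps. Each application of (5) replaces $E$ by the new remainder.

- Repeat $r$ times: apply (5) to $Y/r+E$, and append to $T$ the four blocks $\binom{\Delta H_j}{V_i^{\mathrm T}}$.
- For $s=j,\dots,1$: apply (5) to $R_sE$, and append the four blocks $\binom{\Delta H_{s-1}}{V_i^{\mathrm T}}$.

Every input to (5) has entries in $[-2,2]$ and norm at most $C\sqrt p$. The support of $T$ is a pattern that does not depend on $F$, and it has $4(r+j)p\le8rp$ columns.

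After the first $r$ steps, $F$ minus the upper right block of $TT^{\mathrm T}$ equals $2\Delta H_jE$. Each later step lowers the index of $H$ by one, so the final difference is $2\Delta E$. This difference is even, and the entries of $E$ lie in $(-1,1)$. Hence $E=0$.

The upper left block of $TT^{\mathrm T}$ is diagonal. The lower right block is a sum of at most $8r$ matrices $V_i^{\mathrm T}V_i$, each of norm at most $Cp$. ■

**Lemma 4:** Let $Q$ be an integer exceeding a suitable absolute constant, and let $L\ge1$ be an integer. For every power of two $p\le2^{L-1}$, there is an explicit pattern $\Omega_p$ with $p$ rows and at most $2QLp\log p$ columns with the following property. For every hollow $F$ with even entries and $\|F\|\le QLp/4$, we can find a signing $T$ of $\Omega_p$ with $\operatorname{off}(TT^{\mathrm T})=F$.

*Proof:* For $p=1$, take the empty pattern. Put $r=\lceil2C_1\sqrt Q\rceil L$. For large $Q$, we have $8r\le2QL$ and $(1+C_2)r\le QL/4$. Form $\Omega_{2p}$ from three groups of columns:

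- $2QLp$ all-ones columns;
- the pattern of Lemma 3;
- the block diagonal matrix $\Omega_p\oplus\Omega_p$.

There are at most $4QLp+4QLp\log p$ columns, as required.

Let $\|F\|\le QLp/2$. Sign the first group by Lemma 2 and subtract its contribution from $F$. The residual is even and has norm at most $2C_1p\sqrt{QL}\le rp/\sqrt L$. Sign the second group by Lemma 3 to remove its upper right block. Two even hollow diagonal blocks remain, each of norm at most $(1+C_2)rp\le QLp/4$. The third group realizes them by induction. ■

We now remove the zeros.

**Lemma 5:** There is an absolute constant $C_0$ with the following property. Let $S\in\{-1,1\}^{d\times m}$, where $m\ge0$, and let the integer $h$ satisfy

$$4\mid m+h,\qquad h\ge C_0d\log^2(2d),\qquad\|\operatorname{off}(SS^{\mathrm T})\|\le h/32.$$

Then we can find $h$ sign columns which, appended to $S$, make its rows orthogonal.

*Proof:* Let $p\in[d,2d)$ be a power of two and $L=\log(2p)$. Let $\Omega$ consist of the first $d$ rows of $\Omega_p$. It has $M\le CQd\log^2(2d)$ columns. By (F1), we can fix a signing $T'$ of the entrywise complement of $\Omega$ with $\|T'\|^2\le C(M+d)$. For every signing $T$ of $\Omega$, the matrix

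$$[\,T+T',\ T-T'\,]\tag{6}$$

has sign entries and Gram matrix $2TT^{\mathrm T}+2T'T'^{\mathrm T}$. The parity of the number of $-1$ entries in each of its rows does not depend on $T$.

Reserve $2M$ columns for (6) and one further column. Define the residual and the remaining budget by

$$F=-\operatorname{off}(SS^{\mathrm T}+2T'T'^{\mathrm T}),\qquad q=h-2M-1.$$

If $C_0$ is large in terms of $Q$, then $\|F\|\le q/8$. Whenever we append columns, we subtract their off-diagonal Gram matrix from $F$.

While $q\ge C_3d$, append $\lceil q/2\rceil$ columns given by Lemma 2 and replace $q$ by $\lfloor q/2\rfloor$. For a large absolute constant $C_3$, we have $C_1\sqrt{dq}\le\lfloor q/2\rfloor/8$, so the bound $\|F\|\le q/8$ persists. Once $q<C_3d$, use (F1) to append a $d\times q$ sign matrix of squared norm at most $Cd$.

Choose the single reserved column so that every row, including its part in (6), has an even number of $-1$ entries. Now $\|F\|\le C_4d$, where $C_4$ does not depend on $Q$. We fix $Q\ge2C_4$, large enough for Lemma 4.

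For any choice of $T$, two full rows differ in an even number of positions. Since $4\mid m+h$, their inner product is divisible by four. These inner products form the matrix $2\operatorname{off}(TT^{\mathrm T})-F$, and $TT^{\mathrm T}$ is even. Hence $F/2$ is even. Apply Lemma 4 to $F/2$, padded with zeros, and keep the first $d$ rows of the signing. This gives $T$ with $2\operatorname{off}(TT^{\mathrm T})=F$. ■

### C. Rounding the Convex Formulation

Set

$$\delta=\varepsilon/14,\quad k=Kc,\quad n_0=2^{2-t}n,\quad h=\lceil\delta n\rceil,\quad m=n_0-h.$$

We take $K$ large in terms of $\delta$. Then $k\le n$, $h\le2\delta n$, and $h\ge C_0(c+1)\log^2(2c+2)$. Also, $4\mid n_0$.

**Algorithm 1** Rounding with exact completion

1. Find $X$ feasible for (2) with $\operatorname{tr}(\bar AX)\ge(1-\delta)\mathrm{SDP}(A,k)$. Obtain $\Gamma$ from $(1-\delta)X$ by setting its diagonal to one.
2. Form $S\in\{-1,1\}^{c\times n}$ from $c$ independent rows $\operatorname{sign}(g)$, $g\sim N(0,\Gamma)$.
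3. Choose a uniformly random set $J$ of $m$ columns. Let $\tilde S$ be $S_J$ with an all-ones row added on top.
4. If $\|\operatorname{off}(\tilde S\tilde S^{\mathrm T})\|>\delta n/32$, declare *failure* and replace $J$ by the empty set, so that $\tilde S$ has no columns.
5. Complete $\tilde S$ to $n_0$ columns by Lemma 5. Multiply the new columns by signs to make the top row all ones, and delete that row. This gives $B_0\in\mathcal W_2(c,n_0)$. If $t=3$, append $-B_0$.
6. Return the code $B$ that has the columns of $S_J$ in their original positions and all other columns in uniformly random order.

Step 1 takes polynomial time. Additive accuracy suffices, since $I$ is feasible and thus $\mathrm{SDP}(A,k)\ge\operatorname{tr}\bar A$. Appending $-B_0$ cancels all products of an odd number of rows, so the output always lies in $\mathcal W_t(c,n)$.

**Lemma 6:** The probability of failure is at most $2\cdot9^{c+1}\exp(-\delta^3k/2^{16})$.

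*Proof:* We have $\delta I\preceq\Gamma\preceq(2n/k)I$. By Lemma 1, each row of $S$ is subgaussian with variance proxy $\sigma^2=2n/(k\delta)$.

Fix $J$ and a unit vector $a=(a_0,\dots,a_c)$. Denote the rows of $\tilde S$ in Step 3 by $s_0,\dots,s_c$, and put

$$v_i=\sum_{j\le i}a_js_j,\qquad M_i=\|v_i\|^2-m\sum_{j\le i}a_j^2.$$

Then $M_0=0$, $M_c=a^{\mathrm T}\operatorname{off}(\tilde S\tilde S^{\mathrm T})a$, and $M_i-M_{i-1}=2a_i\langle s_i,v_{i-1}\rangle$.

Stop this martingale when its magnitude first exceeds $\tau=\delta n/64$. Until then, $\|v_{i-1}\|^2\le m+\tau\le n$. The $i$th increment of the stopped martingale thus has conditional variance proxy $4a_i^2\sigma^2n$. Multiplying the conditional exponential moments gives

$$\Pr(|M_c|>\tau)\le2e^{-\tau^2/(8\sigma^2n)}=2e^{-\delta^3k/2^{16}}.$$

A union bound over the $1/4$-net of (F3) finishes the proof. ■

*Proof of Theorem 1:* Write $\|Y\|_A^2=\operatorname{tr}(Y\bar AY^{\mathrm T})$. This function is convex and equals the objective on balanced codes. For the set $J$ drawn in Step 3, let $Y$ agree with $S$ on $J$, and let each of its other columns equal $-S_J\mathbf 1/(n-m)$.

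In the absence of failure, balance and Step 6 give $\mathbb E[B\mid S,J]=Y$. Jensen's inequality yields

$$\mathbb E\|B\|_A^2\ge\mathbb E\|Y\|_A^2-\mathbb E\big[\|Y\|_A^2\,1_{\mathrm{failure}}\big].\tag{7}$$

For $i\ne j$, we have $\Pr(j\in J,\ i\notin J)=m(n-m)/(n(n-1))$. Hence $\mathbb E[Y\mid S]=\frac m{n-1}SP$. By Jensen's inequality, Lemma 1, and $\Gamma\succeq(1-\delta)X$,

$$\mathbb E\|Y\|_A^2\ge\Big(\frac mn\Big)^2\mathbb E\|S\|_A^2\ge4^{2-t}(1-4\delta)^2(1-\delta)^2\,\frac2\pi\,c\,\mathrm{SDP}(A,k).$$

For every $y\in[-1,1]^n$, the matrix $yy^{\mathrm T}/k$ is feasible for (2). The entries of $Y$ have magnitude at most $1/\delta$, so

$$\|Y\|_A^2\le\delta^{-2}kc\,\mathrm{SDP}(A,k).$$

For large $K$, Lemma 6 gives $k\Pr(\mathrm{failure})\le\delta^3$ for all $c\ge1$. The last term of (7) is then at most $\delta c\,\mathrm{SDP}(A,k)$. Therefore,

$$\mathbb E\|B\|_A^2\ge4^{2-t}(2/\pi-14\delta)\,c\,\mathrm{SDP}(A,k),$$

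which is (4). ■

## IV. Hardness for Strength Four and Above

We place several candidate codes of strength $t$ on the same samples, matching their columns at random. We then show that a code of strength $t$ has bounded total correlation with these candidates, however many there are. It must in effect choose among them, and this choice encodes a label.

The argument exploits the fact that algebraic codes of strength $t$ need far fewer distinct columns than random ones. Austrin and Håstad [20] studied this gap through nonnegative low-degree polynomials. Reductions from Label Cover to related quadratic problems appear in [9] and [21].

### A. Randomly Matched Codes

Fix $t\ge4$, and put $r=\lfloor t/2\rfloor$ and $\gamma=1/(4r+4)$. Let $c+1$ be a large power of two. The dual BCH construction gives an explicit code of length $c$ and strength $2r$ with $(c+1)^r$ columns [22]. Appending its negative gives columns $u_1,\dots,u_N$ of strength $2r+1\ge t$, where

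$$c^2\le N=2(c+1)^r\le C_tc^r.$$

For $a=1,\dots,q$, let $u_x^a=u_{\pi_a(x)}$, where the $\pi_a$ are independent uniform permutations. We write $\mathbb E_x$, $\operatorname{Var}_x$, and $\operatorname{Cov}_x$ for uniform $x\in\{1,\dots,N\}$.

We use the following inequality [23, Prop. 1.1]. If $b_{ij}\in[0,1]$, $\pi$ is a uniform permutation, and $Z=\sum_ib_{i\pi(i)}$, then

$$\Pr(|Z-\mathbb EZ|\ge\theta)\le2\exp\Big(-\frac{\theta^2}{4\mathbb EZ+2\theta}\Big).\tag{8}$$

**Lemma 7:** Let $c$ be large in terms of $t$. With probability at least $1-q^2e^{-c}$, the following holds for all $a\ne a'$ and all $w,w'\in\mathbb R^c$. If

$$f_x=\langle u_x^a,w\rangle^2,\qquad f_x'=\langle u_x^{a'},w'\rangle^{2r-2},$$

then

$$\frac1N\max_xf_xf_x'\le\operatorname{Cov}_x(f_x,f_x')+C_tc^{-\gamma}\|w\|^2\|w'\|^{2r-2}.\tag{9}$$

*Proof:* Fix $a\ne a'$. By homogeneity, we may take $w$ and $w'$ to be unit vectors. Put $L=c^{\gamma/2}$, so that $L^{4r+4}=\sqrt c$. Define $\bar f_x$ and $\bar f_x'$ by truncating the magnitudes of the two inner products at $L$.

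Moments of order at most $2r$ agree with those of independent signs. Khintchine's inequality therefore bounds $\mathbb E_xf_x$ and $\mathbb E_xf'_x$ by $C_t$, and it gives

$$\mathbb E_x(f_x-\bar f_x)\le3L^{-2},\qquad\mathbb E_x(f_x'-\bar f_x')\le C_tL^{-2}.$$

We have $\bar f_x\bar f_x'\le\min\{f_xf_x',L^{2r}\}$ and $L^{2r}/N\le L^{-2}$. Treating the maximizing index separately, we obtain

$$\operatorname{Cov}_x(f_x,f_x')\ge\frac1N\max_xf_xf_x'+\operatorname{Cov}_x(\bar f_x,\bar f_x')-C_tL^{-2}.\tag{10}$$

The relative permutation of the two codes is uniform. Apply (8) to $Z=\sum_x\bar f_x\bar f_x'/L^{2r}$ with $\theta=NL^{-2r-2}$. For fixed $w,w'$, this gives

$$\Pr\big(|\operatorname{Cov}_x(\bar f_x,\bar f_x')|\ge L^{-2}\big)\le2e^{-NL^{-4r-4}/6}\le2e^{-c^{3/2}/6}.$$

Take a union bound over the at most $(3c)^{2c}$ pairs from a $1/c$-net of the sphere. For large $c$, the total probability is at most $e^{-c}$.

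Moving $w$ and $w'$ to the net changes every inner product by at most $c^{-1/2}$. It therefore changes the truncated covariance by at most $4rL^{2r-1}c^{-1/2}\le4rL^{-2}$. Since $L^{-2}=c^{-\gamma}$, (10) gives (9). Finally, sum the probabilities over the pairs $a\ne a'$. ■

### B. Correlation With the Candidate Codes

Let $D\ge q$ be a power of two. Let $\chi_1,\dots,\chi_q\in\{-1,1\}^D$ be distinct rows of a Sylvester Hadamard matrix. A *block* consists of $ND$ samples indexed by pairs $(x,d)$. Candidate $a$ assigns the word $\chi_a(d)u_x^a$ to the sample $(x,d)$. Each candidate has strength $t$, and rows of different candidates are orthogonal.

**Lemma 8:** There is a constant $\kappa_t$ with the following property. Suppose that $c\ge(2qV)^{\kappa_t}$ and that the conclusion of Lemma 7 holds. Let $B\in\mathcal W_t(c,VND)$, and let $y_{x,d}$ be its columns in one block. Put

$$M_a=\mathbb E_{x,d}\big[\chi_a(d)\,y_{x,d}(u_x^a)^{\mathrm T}\big].$$

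Then $\sum_{a=1}^q\|M_a\|_F\le3\sqrt c$.

*Proof:* The block contains a fraction $1/V$ of the columns. Thus, every polynomial $p$ of degree at most $t$ that is nonnegative on the cube satisfies

$$\mathbb E_{x,d}\,p(y_{x,d})\le V\,\mathbb E_y\,p(y),\tag{11}$$

where $y$ on the right is uniform on $\{-1,1\}^c$. Applying (11) to squares of linear forms and using the Cauchy–Schwarz inequality gives $\|M_a\|\le\sqrt V$.

Indices with $\|M_a\|_F<\sqrt c/q$ contribute at most $\sqrt c$ to the sum. In the rest of the proof, we consider only the other indices. Put $\Lambda=q\sqrt V$ and

$$R_a=\frac{M_a}{\|M_a\|_F},\qquad z_x^a=R_au_x^a,\qquad\sigma_a(x,d)=\frac{\langle y_{x,d},z_x^a\rangle}{\sqrt c}.$$

Then $\|R_a\|\le\Lambda/\sqrt c$, $\|z_x^a\|\le\Lambda$, and $\mathbb E_x\|z_x^a\|^2=1$. Moreover,

$$\|M_a\|_F/\sqrt c=\mathbb E_{x,d}[\chi_a(d)\sigma_a]\le\mathbb E_{x,d}|\sigma_a|.\tag{12}$$

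For every coordinate projection $\Pi$, four-wise independence gives

$$\operatorname{Var}_x\|\Pi z_x^a\|^2\le2\|R_a^{\mathrm T}\Pi R_a\|_F^2\le2\Lambda^2/c.\tag{13}$$

We next show that $\sigma_a$ and $\sigma_{a'}$ are rarely large together when $a\ne a'$. Fix a coordinate projection $\Pi$, and put $\Pi'=I-\Pi$. For a sign vector $y$, apply (9) with

$$w=R_a^{\mathrm T}\Pi y,\qquad w'=R_{a'}^{\mathrm T}\Pi'y.$$

Both vectors have norm at most $\Lambda$. With the constant of (9), the function

$$p(y)=\operatorname{Cov}_x\big(f_x(y),f_x'(y)\big)+C_tc^{-\gamma}\Lambda^{2r}$$

is a polynomial of degree at most $2r\le t$. On the cube, it satisfies $p(y)\ge f_x(y)f_x'(y)/N\ge0$ for every $x$.

For uniform $y$, the vectors $\Pi y$ and $\Pi'y$ are independent. Consequently,

$$\mathbb E_y\operatorname{Cov}_x(f_x,f_x')=\operatorname{Cov}_x\big(\|\Pi z_x^a\|^2,\ \mathbb E_yf_x'\big).$$

Since $0\le\mathbb E_yf_x'\le C_t\Lambda^{2r-2}$, (13) bounds this by $C_t\Lambda^{2r-1}c^{-1/2}$. Hence $\mathbb E_yp(y)\le C_t\Lambda^{2r}c^{-\gamma}$.

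Define

$$\xi=\frac{\langle\Pi y_{x,d},z_x^a\rangle}{\sqrt c},\qquad\xi'=\frac{\langle\Pi'y_{x,d},z_x^{a'}\rangle}{\sqrt c}.$$

Then $\xi^2\xi'^{\,2r-2}\le(N/c^r)\,p(y_{x,d})$ and $|\xi|\le\Lambda$. By (11), $N\le C_tc^r$, and $V\le\Lambda^2$,

$$\mathbb E_{x,d}|\xi\xi'|^{2r-2}\le C_t\Lambda^{4r}c^{-\gamma}.$$

Now let $\Pi$ keep each coordinate independently with probability $1/2$. Then

$$4\,\mathbb E_\Pi[\xi\xi']=\sigma_a\sigma_{a'}-\langle z_x^a,z_x^{a'}\rangle/c.$$

For large $\kappa_t$, it follows that

$$\mathbb E_{x,d}|\sigma_a\sigma_{a'}|\le\frac{\Lambda^2}c+4\big(C_t\Lambda^{4r}c^{-\gamma}\big)^{1/(2r-2)}\le\frac1{4q^4}.\tag{14}$$

Finally, we have the pointwise bounds

$$\sum_a|\sigma_a|\le\max_a|\sigma_a|+\sum_{a\ne a'}|\sigma_a\sigma_{a'}|^{1/2}$$

and

$$\max_a|\sigma_a|\le\max_a\|z_x^a\|\le1+\sum_a\big|\|z_x^a\|^2-1\big|.$$

By (13) and (14), for large $\kappa_t$,

$$\sum_a\mathbb E_{x,d}|\sigma_a|\le1+q\Lambda\sqrt{2/c}+\tfrac12\le2.$$

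By (12), these indices contribute at most $2\sqrt c$, and the lemma follows. ■

### C. Reduction From Label Cover

A Label Cover instance consists of a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$ without isolated vertices, and a map $\psi_e:\{1,\dots,q\}\to\{1,\dots,q\}$ for each edge. A labeling satisfies $e=(\omega,v)$ if $\psi_e$ maps the label of $v$ to that of $\omega$. Let $\mathrm{val}$ be the largest fraction of edges that a labeling satisfies.

The PCP theorem and parallel repetition [24], [25] give two facts. For every constant $\eta>0$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\eta$. For every fixed $\varepsilon'\in(0,1)$, the same holds under quasi-polynomial-time reductions with $\eta=2^{-\log^{1-\varepsilon'}s}$, where $s$ is the size of the instance.

We use the collision form of the value, as in Dinur and Steurer [26]. With standard basis vectors $\mathbf e_{\omega,b}$, put

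$$\zeta_{v,a}=\sum_{e=(\omega,v)\in\mathcal E}\deg(\omega)^{-1/2}\,\mathbf e_{\omega,\psi_e(a)}.$$

Given labels $a(v)$ on $\mathcal V$, let $n_{\omega,b}$ count the edges at $\omega$ that project to $b$. Then

$$\Big\|\sum_v\zeta_{v,a(v)}\Big\|^2=\sum_{\omega,b}\frac{n_{\omega,b}^2}{\deg(\omega)}\le\sum_\omega\max_bn_{\omega,b}\le\mathrm{val}\cdot|\mathcal E|.\tag{15}$$

For a labeling that satisfies every edge, the left side equals $|\mathcal E|$.

*Proof of Theorem 2:* Let $V=|\mathcal V|$. Choose the least $c\ge(2qV)^{\kappa_t}$ such that $c+1$ is a power of two. Enlarging $\kappa_t$ if needed, we may assume that Lemma 7 applies and that $q^2e^{-c}\le1/10$. Let $D$ be the least power of two that is at least $\max\{q,c^{1/\beta}\}$.

Create one block for each $v\in\mathcal V$. Then $n=VND$ is polynomial in $s$, and $c\le n^\beta$. Give the sample $(v,x,d)$ the feature vector

$$\frac1{ND}\sum_{a=1}^q\chi_a(d)\,\zeta_{v,a}\otimes u_x^a,$$

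and let $A$ be the Gram matrix of these vectors. It is rational, positive semidefinite, and computable in polynomial time. Choosing one candidate in each block gives a member of $\mathcal W_t(c,n)$, so the feasible set is nonempty.

For a code $B$, let $M_{v,a}$ be the matrix of Lemma 8 for block $v$. Expanding the objective gives

$$\operatorname{tr}(BAB^{\mathrm T})=\sum_{v,a,v',a'}\langle\zeta_{v,a},\zeta_{v',a'}\rangle\operatorname{tr}(M_{v,a}^{\mathrm T}M_{v',a'}).\tag{16}$$

Suppose that $\mathrm{val}=1$. Take a satisfying labeling, and use candidate $a(v)$ in block $v$. Then $M_{v,a(v)}=I$ and all other $M_{v,a}$ vanish. Hence

$$\mathrm{OPT}_t(A,c)\ge c|\mathcal E|.\tag{17}$$

Conversely, suppose that the conclusion of Lemma 7 holds, and let $B$ be feasible. All $\zeta_{v,a}$ have nonnegative entries, so (16) is at most

$$\Big\|\sum_{v,a}\|M_{v,a}\|_F\,\zeta_{v,a}\Big\|^2.$$

By Lemma 8, the coefficients at each $v$ sum to at most $3\sqrt c$. The displayed expression is convex and nondecreasing in these nonnegative coefficients. It is therefore largest when each $v$ places the weight $3\sqrt c$ on one label. By (15), with probability at least $9/10$,

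$$\mathrm{OPT}_t(A,c)\le9c|\mathcal E|\cdot\mathrm{val}.\tag{18}$$

An algorithm with expected ratio $\rho$, repeated $O(1/\rho)$ times, attains ratio $\rho/2$ with probability at least $9/10$. By (17) and (18), it distinguishes $\mathrm{val}=1$ from $\mathrm{val}<\rho/18$. This proves the first assertion. Since $\log n=O(\log s)$, the second follows from the quasi-polynomial form of Label Cover hardness with $\varepsilon'=\varepsilon/2$. ■

*Remark 3:* The polynomial in Lemma 8 is built from a product of two nonconstant even powers, so its degree is at least four. A code of strength three does not control its average. This is where the two sides of the dichotomy separate.

## V. Conclusion

For positive semidefinite similarities, hashing with balanced and uncorrelated bits has a convex formulation that loses only a constant factor. Exactly feasible codes attain this factor in polynomial time when $4\mid n$ and $n\ge Cc\log^2(2c)$. The same holds for three-wise independent bits when $8\mid n$. For each fixed strength $t\ge4$, no formulation can yield an efficient constant-factor algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

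We have not determined the best constant at equal code length for $t=2,3$; by Remark 1, it is at most $2/\pi$ under the same assumption. Our hardness result uses code lengths that are a small power of $n$, and it does not address logarithmic lengths.
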